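# The Price of Few Oracle Calls in Differentially Private Learning with Public Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Block, Bun, Desai, Shetty and Wu showed that unlabeled public data and two calls to an empirical risk minimization oracle suffice to learn any VC class privately. Their private sample size is polynomial in the shift $1/\sigma$ between the public and private distributions, whereas an inefficient learner pays only a logarithm. We ask what each further oracle call is worth. We show that with $q$ calls, realizable learning to error $\alpha$ takes $\alpha^{-1}(\alpha\sigma)^{-1/(2(q-1))}$ private examples up to logarithmic factors, for classes of polylogarithmic VC dimension and small failure parameters. The lower bound allows improper learners, arbitrary adaptive queries and unlimited public data. The upper bound rests on a new stability inequality: the privacy loss of an output of the Laplace-perturbed leader is at most proportional to its surprisal, however many coordinates are perturbed. Already with two calls, this gives the non-private $\alpha^{-2}$ dependence on accuracy in agnostic classification.

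## 1 Introduction

Differential privacy (Dwork et al., 2006) rules out learning even thresholds on the line (Alon, Livni, Malliaris and Moran, 2019). Unlabeled public data remove this obstruction. A learner can list the labelings that the class induces on the public sample and choose among them with the exponential mechanism (Beimel et al., 2013; Alon, Bassily and Moran, 2019). This method also tolerates distribution shift well. If the private marginal has density at most $1/\sigma$ relative to the public one, the public sample must grow by about $1/\sigma$, but the private sample grows only by $\log(1/\sigma)$.

The list of labelings is exponentially long. Block et al. (2024) avoid it by using an empirical risk minimization (ERM) oracle. Their classifier, RRSPM, makes two calls. The first minimizes the private loss plus random weights on the public points, and the second refits the resulting public labels. Now the private sample size is polynomial in $1/\sigma$. Since each call is a complete training run, it is natural to ask: *is this dependence the price of using so few calls, and how many private examples does each additional call save?*

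In this work we determine the trade-off for every number of calls.

**Theorem 1** (Informal version of Theorems 2 and 3). *Let $q\ge2$, $\varepsilon=1$ and $\sigma\le 1/2$. Let the VC dimension be polylogarithmic in $1/(\alpha\sigma)$, and let $\delta$ and the failure probability be $(\alpha\sigma)^{\Theta(q)}$. The private sample complexity of realizable $(\varepsilon,\delta)$-private learning with $q$ oracle calls is*
$$\widetilde\Theta\left(\frac1\alpha\cdot\Big(\frac1{\alpha\sigma}\Big)^{\frac1{2(q-1)}}\right).$$

Thus the shift costs $\sigma^{-1/2}$ with two calls, $\sigma^{-1/4}$ with three and $\sigma^{-1/6}$ with four. At constant accuracy, making this cost polylogarithmic takes $\Theta(\log(1/\sigma)/\log\log(1/\sigma))$ calls.

The upper bound holds for every VC dimension $d$ and in the agnostic setting. For $q=2$ our algorithm is RRSPM with different parameters, and it uses
$$\widetilde O\left(\frac d{\alpha^2}+\frac{d^2}{\varepsilon\,\alpha^{3/2}\sigma^{1/2}}\right)$$
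private examples. Block et al. give $\widetilde O(d^2\varepsilon^{-1}\alpha^{-5}\sigma^{-4})$ under pure privacy and state an $\alpha^{-4}$ rate under approximate privacy. They leave open whether the gap to $\alpha^{-2}$ can be closed. Our bound closes it under approximate privacy, with no extra calls.

### 1.1 Related Work

**Oracle-efficient private learning.** Neel, Roth and Wu (2019) introduced the mechanism underlying RRSPM. Their Laplace noise, like that of Block et al. (2024), scales linearly with the number of perturbed points. Block and Shetty (2025) prove multiplicative stability of Gaussian-perturbed minimizers for classes whose members are pairwise separated, with bounds that depend on the separation. Our stability inequality involves neither quantity. For the statistical theory of privacy under smoothness, see Haghtalab et al. (2020) and Blanchard et al. (2026).

**Oracle lower bounds.** Hazan and Koren (2016), Attias et al. (2025) and Wu (2026) prove lower bounds for online learners that reach an unknown class through an oracle. We use the same kind of model, and nested hidden regions also appear in Attias et al. Within privacy, Steinke and Steinke (2025) bound the number of evaluations of a black-box statistic, and Menart and Nikolov (2025) bound the number of calls to a private gradient oracle. Our oracle is an exact, non-private optimizer. We know of no earlier matching bounds between ERM calls and private samples.

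**Isolation.** Our stability inequality implies an entropy version of the isolation lemma of Mulmuley et al. (1987). Its proof charges each constraint to its last coordinate, an idea from the satisfiability coding lemma of Paturi et al. (1999). In the lower bound, we split Rademacher sums into large and small coordinates following Montgomery-Smith (1990).

## 2 Preliminaries

We consider classes $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$. For a distribution $\nu$ on $\mathcal X\times\{\pm1\}$, let $L_\nu(h)=\mathbb P_\nu(h(X)\ne Y)$. We call $\nu$ *realizable* if $L_\nu(f)=0$ for some $f\in\mathcal F$.

**Definition 1.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-private* if $\mathbb P(\mathcal A(D)\in B)\le e^\varepsilon\,\mathbb P(\mathcal A(D')\in B)+\delta$ for all events $B$ and all data sets $D,D'$ that differ in one entry.

**Definition 2.** The distribution $\nu$ is *$\sigma$-smooth* with respect to $\mu$ if its marginal on $\mathcal X$ has density at most $1/\sigma$ relative to $\mu$.

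Any loss of a binary prediction is affine in that prediction. For binary classes, the oracle of Block et al. is therefore equivalent to the following one.

**Definition 3.** An *ERM oracle* for $\mathcal F$ is a fixed map that sends each finitely supported $w:\mathcal X\to\mathbb R$ to some $\mathsf{ERM}(w)\in\arg\max_{f\in\mathcal F}\langle w,f\rangle$.

**Definition 4.** A *$q$-call learner* receives $n$ private labeled examples and a public unlabeled sample from $\mu$. Its only access to $\mathcal F$ is through at most $q$ adaptive oracle calls, and it outputs any $h:\mathcal X\to\{\pm1\}$. Each of the following properties is required for every class of VC dimension at most $d$ and every ERM oracle for that class.

- The learner is *$(\varepsilon,\delta)$-private* if Definition 1 holds in the private examples, for every public sample.
- It is *$(\alpha,\beta)$-accurate* if, on i.i.d. examples from any $\sigma$-smooth $\nu$, it achieves $L_\nu(h)\le\inf_{f\in\mathcal F}L_\nu(f)+\alpha$ with probability at least $1-\beta$.

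We use the following standard bounds (Blumer et al., 1989; Anthony and Bartlett, 1999).

**Fact 1.** Fix a set family of VC dimension at most $v$, and let $\gamma,\beta\in(0,1/2)$. Each statement below holds with probability at least $1-\beta$.

1. An i.i.d. sample of size at least $C(v\log(1/\gamma)+\log(1/\beta))/\gamma$ gives empirical mass more than $\gamma/2$ to every set of mass at least $\gamma$.
2. An i.i.d. sample of size at least $C(v+\log(1/\beta))/\gamma^2$ estimates the mass of every set to within $\gamma$.

**Notation.** Logarithms are natural, and $C$ denotes a sufficiently large absolute constant. The distribution $\mathrm{Lap}(\eta)$ has density $e^{-|x|/\eta}/(2\eta)$. We write $\langle u,f\rangle_B=\sum_{x\in B}u(x)f(x)$ and $\|u\|_B^2=\langle u,u\rangle_B$. The number of mistakes of $f$ on $D$ is $\mathrm{err}_D(f)$. We use Hoeffding's inequality for sampling both with and without replacement.

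## 3 Private Learning with $q$ Oracle Calls

Throughout, let $\rho=1/(\alpha\sigma)$. Our algorithm labels the public sample in $q-1$ blocks of geometrically increasing size, using one call per block. As in RRSPM, a final call refits the public labels.

**Algorithm 1: Blockwise perturbed leader**

*Parameters.* Set $r=q-1$, $m_0=0$, and
$$\Lambda=\lceil C(d\log(e\rho)+\log(q/\beta))\rceil,\qquad m_j=\lceil\Lambda\rho^{j/r}\rceil\ \ (1\le j\le r),\qquad \eta=\frac{6(\Lambda+\log(1/\delta))}{\varepsilon}.$$

1. **Input** private data $D=((X_i,Y_i))_{i\le n}$ and public points $Z_1,\dots,Z_{m_r}$.
2. **For** $j=1,\dots,r$:
   - Draw independent $\xi_i\sim\mathrm{Lap}(\eta)$ for $m_{j-1}<i\le m_j$.
   - Let $f_j\in\mathcal F$ maximize $\sum_{i\le n}Y_if(X_i)+\sum_{m_{j-1}<i\le m_j}\xi_if(Z_i)$, subject to $f(Z_i)=\hat y_i$ for all $i\le m_{j-1}$.
   - Set $\hat y_i=f_j(Z_i)$ for $m_{j-1}<i\le m_j$.
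3. **Output** the oracle's maximizer of $\sum_{i\le m_r}\hat y_if(Z_i)$.

Each constrained maximization is a single oracle call, because a weight larger than $n+\sum_i|\xi_i|$ on each $\hat y_if(Z_i)$ enforces the constraints.

**Theorem 2.** *Let $q\ge2$, $d\geq 1$, $\varepsilon,\sigma\in(0,1]$ and $\alpha,\beta,\delta\in(0,1)$. Algorithm 1 is an $(\varepsilon,\delta)$-private $q$-call learner that uses $\lceil\Lambda\rho\rceil$ public points and outputs a member of $\mathcal F$. It is $(\alpha,\beta)$-accurate whenever*
$$n\ \ge\ \frac{Cq\,\Lambda\,(\Lambda+\log(1/\delta))}{\varepsilon\alpha}\,\rho^{\frac1{2(q-1)}}+\frac{C(d+\log(1/\beta))}{\alpha^2}.$$
*For realizable $\nu$, the second term can be dropped.*

The exponent of $\rho$ is optimal for every $q$.

**Theorem 3.** *Let $q\ge2$, $\alpha\le1/8$, $\sigma\le1/2$, $d\ge\log^C\rho$ and $\beta,\delta\le\rho^{-Cq}$. There are a finite domain and a public distribution $\mu$ on which every $(1,\delta)$-private, $(\alpha,\beta)$-accurate $q$-call learner needs*
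$$n\ \ge\ \frac{\rho^{\frac1{2(q-1)}}}{\alpha\log^C\rho}.$$
*This holds even if accuracy is required only for realizable $\nu$, the learner knows $\mu$, and the oracle returns complete truth tables.*

Theorem 3 places no restriction on computation or on the queries. A learner may subsample its private data, use negative weights, or build queries from earlier non-private answers.

The two theorems match in $\alpha$ and $\sigma$. They do not settle the dependence on $d$ and $\varepsilon$, and Theorem 3 does not cover constant failure probability. For fixed $q$, its condition on $\beta$ and $\delta$ is inverse polynomial in $\rho$.

## 4 Analysis Techniques

We state the two main technical results here and explain how they are used. Complete proofs are in the appendices.

### 4.1 Stability of the Perturbed Leader

The existing privacy proof for RRSPM shifts every noise coordinate and pays for each shift. The following inequality pays only for the surprisal of the output.

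**Proposition 1.** *Let $V\subseteq\{\pm1\}^k$, and let $\xi_1,\dots,\xi_k\sim\mathrm{Lap}(\eta)$ be independent. For $L:V\to\mathbb R$, let $p_L(v)$ be the probability that $v$ minimizes $L(u)-\frac12\langle\xi,u\rangle$ over $u\in V$. If $\|L-L'\|_\infty\le1$, then for every $v\in V$,*
$$p_{L'}(v)\ \ge\ p_L(v)^{\exp(3/\eta)}.$$

For $\eta\ge3$, the privacy loss at $v$ is therefore at most $(6/\eta)\log(1/p_L(v))$. Except with probability $\delta$, the surprisal of the output is at most $\log(|V|/\delta)$. Noise of scale $O(\log(|V|/\delta)/\varepsilon)$ thus suffices, whatever $k$ is.

The factor $\log|V|$ is necessary. Take $V=\{\pm1\}^k$, $L=0$ and $L'(v)=\mathbf 1\{\prod_iv_i=-1\}$. The winner has product $-1$ with probability $1/2$ under $L$, and with probability $e^{-k/\eta}/2$ under $L'$.

### 4.2 Accuracy of Blockwise Perturbation

Once the first $m_{j-1}$ labels are fixed, the surviving hypotheses differ on only $O(\Lambda\rho^{1/r})$ points of the next block. The noise on these points cancels at the square-root rate, so one call adds $O(\eta\Lambda\rho^{1/(2r)})$ mistakes. The exponent $1/(2r)$ survives because Proposition 1 lets $\eta$ depend only logarithmically on $\rho$.

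### 4.3 The Lower Bound

Theorem 3 reduces to the following statement at constant accuracy.

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Let $q\ge2$, $n\ge2q$ and $\ell=\lceil C_0q^2\log n\rceil$. On a suitable finite domain with $\mu$ uniform, no $q$-call learner with $n$ examples for VC dimension $\ell^6$ is both $(1,e^{-\ell})$-private and $(1/4,e^{-\ell})$-accurate on realizable $(n\ell^9)^{-2(q-1)}$-smooth distributions.*

The hard class is built on nested random regions, each about $n^2$ times smaller than the previous one. A query that cannot locate the next region puts roughly a $1/n$ fraction of its Euclidean norm there. There are then two cases. If its weights are large, they overwhelm the whole private sample and an uninformative *decoy* wins. If they are small, the weight on the next region is less than that of a single private example.

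In the second case, a few examples called *anchors* can keep the oracle from moving deeper, so the learner advances by at most one region per call. The deepest hypotheses, called *shadows*, carry a hidden signature. With the anchors present, the learner never sees a shadow. With the anchors replaced, it sees only shadows and decoys. An accurate output reveals which situation occurred, contradicting group privacy.

## References

- N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. NeurIPS, 2019.
- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.
- M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge, 1999.
- I. Attias, S. Hanneke, A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.
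- A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM, 2013.
- M. Blanchard, A. Shetty, A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.
- A. Block, M. Bun, R. Desai, A. Shetty, S. Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483, 2024.
- A. Block, A. Shetty. Small loss bounds for online learning separated function classes: a Gaussian process perspective. 2025.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis of online and differentially private learning. NeurIPS, 2020.
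- E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
- M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
- S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.
- K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- S. Neel, A. Roth, Z. S. Wu. How to use heuristics for differential privacy. FOCS, 2019.
- R. Paturi, P. Pudlák, F. Zane. Satisfiability coding lemma. *Chicago J. Theor. Comput. Sci.*, 1999.
- G. Steinke, T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322, 2025.
- C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

## A A Margin Inequality and Proof of Proposition 1

We first bound the cost of demanding that a given vector win by a margin. Let $c=1/\log2$ and $\xi(S)=\sum_{i\in S}\xi_i$.

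**Lemma 1.** *Let $\xi_1,\dots,\xi_k\sim\mathrm{Lap}(1)$ be independent. Let $\mathcal S$ be a family of nonempty subsets of $[k]$ with real thresholds $b_S$, and define*
$$\pi(t)=\mathbb P\big(\xi(S)>b_S+t\text{ for all }S\in\mathcal S\big).$$
*Then $\pi(t)\ge\pi(0)^{\exp(ct)}$ for all $t\ge0$.*

*Proof.* Let $\psi(x)=-\log\mathbb P(\xi_1>x)$, with $\psi(-\infty)=0$. For $x\ge0$ we have $\psi'=1$ and $\psi\ge\log2$. For $x<0$ we have $\psi'=e^\psi-1$ and $\psi\in(0,\log2)$. In both cases $\psi'\le c\psi$, so $\psi(x+s)\le e^{cs}\psi(x)$ for $s\ge0$.

Fix $t$ and set
$$\theta_i=\max\{b_S+t-\xi(S\setminus\{i\}):S\in\mathcal S,\ \max S=i\},$$
with $\max\emptyset=-\infty$. Then $\theta_i$ depends only on $\xi_{<i}$. The event defining $\pi(t)$ is $A=\{\xi_i>\theta_i\text{ for all }i\}$, and it has positive probability. Integrating out $\xi_k,\dots,\xi_1$ in that order gives $\mathbb E[\mathbf 1_A\exp(\sum_i\psi(\theta_i))]=1$. By Jensen's inequality,
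$$\mathbb E\Big[\sum_i\psi(\theta_i)\,\Big|\,A\Big]\le\log\frac1{\pi(t)}.\tag{1}$$

The event $A$ is increasing in each coordinate. Hence $\mathbb P(A\mid\xi_{\le i})$ is nondecreasing in $\xi_i$, and it vanishes for $\xi_i\le\theta_i$. Given $\xi_{<i}$ and $\xi_i>\theta_i$, it is therefore negatively correlated with the nonincreasing function $\mathbf 1\{\xi_i\le\theta_i+s\}$. This gives
$$\mathbb P(A,\ \xi_i\le\theta_i+s\mid\xi_{<i})\le\mathbb P(A\mid\xi_{<i})\big(1-e^{\psi(\theta_i)-\psi(\theta_i+s)}\big)\le\mathbb P(A\mid\xi_{<i})\,(e^{cs}-1)\,\psi(\theta_i).$$
Take expectations, sum over $i$ and apply (1):
$$0\le\pi(t)-\pi(t+s)\le(e^{cs}-1)\,\pi(t)\log\frac1{\pi(t)}.$$
So $g=\log(1/\pi)$ is locally Lipschitz and satisfies $g'\le cg$ almost everywhere. It follows that $g(t)\le e^{ct}g(0)$. ∎

*Proof of Proposition 1.* By symmetry of the noise, we may assume $v=(1,\dots,1)$. For $u\ne v$, let $S=\{i:u_i=-1\}$ and $b_S=(L(v)-L(u))/\eta$. Apply Lemma 1 to $\xi/\eta$. Ties have probability zero, so $\pi(0)=p_L(v)$. If $v$ wins under $L$ by more than $2$, it also wins under $L'$. Hence $p_{L'}(v)\ge\pi(2/\eta)$, and $2c<3$ finishes the proof. ∎

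**Remark.** Summing $\pi(0)-\pi(t)\le(e^{ct}-1)\pi(0)\log(1/\pi(0))$ over $v$ gives an isolation lemma. The two best objective values are within $t\eta$ of each other with probability at most $(e^{ct}-1)H$, where $H$ is the Shannon entropy of the winner.

## B Analysis of Algorithm 1

Let $m=m_r$, and let $\Pi$ be the largest number of labelings that $\mathcal F$ induces on $m$ points. By the Sauer–Shelah lemma,
$$\log\Pi\le d\log(2e\rho\Lambda/d)\le d\log(8\rho)+\Lambda/4.$$
Our choice of $\Lambda$ therefore ensures that
$$\Pi e^{-\Lambda}\le\beta/(4q).\tag{2}$$

### B.1 Privacy Analysis

Fix the public sample, and let $p,p'$ be the laws of $\hat y$ under neighboring data sets. Fix the labels of the first $j-1$ blocks. Let $V$ be the set of labelings of block $j$ that extend them within $\mathcal F$. For $v\in V$, let $L(v)$ be the least value of $\mathrm{err}_D(f)$ among hypotheses having all these labels.

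The labels of block $j$ minimize $L(v)-\frac12\langle\xi,v\rangle$ over $V$. The set $V$ does not depend on $D$, and changing one example changes $L$ by at most one. Applying Proposition 1 to each block and multiplying the conditional probabilities gives
$$p'(y)\ge p(y)^{\exp(3/\eta)}\quad\text{for all }y.$$

We have $e^{3/\eta}-1\le6/\eta$. So whenever $p(y)\ge\delta e^{-\Lambda}$,
$$\log\frac{p(y)}{p'(y)}\le\frac6\eta\Big(\Lambda+\log\frac1\delta\Big)=\varepsilon.$$
By (2), the remaining labelings have total $p$-mass at most $\delta$. Thus $\hat y$ is $(\varepsilon,\delta)$-private. The final call is post-processing.

### B.2 Accuracy Analysis and Proof of Theorem 2

Let $\Delta=4\Lambda\rho^{1/r}$. We claim that with probability at least $1-\beta/4$, for every $j$, any two hypotheses that agree on the first $m_{j-1}$ public points disagree on at most $\Delta$ points of block $j$.

For $j=1$ this holds because $m_1\le\Delta$. For $j\ge2$, condition on the multiset of the first $m_j$ points, whose order is then uniform. Two labelings that differ at more than $\Delta$ of these points agree on the first $m_{j-1}$ with probability at most
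$$(1-\Delta/m_j)^{m_{j-1}}\le e^{-2\Lambda}.$$
A union bound over at most $\Pi^2$ pairs and over $j$ proves the claim.

Fix such a public sample. For the analysis, let $f_0$ minimize $\mathrm{err}_D$. Since $f_{j-1}$ is feasible in round $j$,
$$\mathrm{err}_D(f_j)-\mathrm{err}_D(f_{j-1})\le\frac12\sum_{m_{j-1}<i\le m_j}\xi_i\big(f_j(Z_i)-f_{j-1}(Z_i)\big).$$
Condition on the earlier rounds. For any fixed feasible labeling in place of $f_j$, the right side is a sum of at most $\Delta$ independent $\mathrm{Lap}(\eta)$ variables. By Bernstein's inequality, it is at most $C\eta(\sqrt{\Delta\Lambda}+\Lambda)$ except with probability $e^{-\Lambda}$. By (2), with probability at least $1-\beta/4$,
$$\mathrm{err}_D(f_r)-\mathrm{err}_D(f_0)\le Cr\eta\Lambda\rho^{1/(2r)}\le\alpha n/6.$$

Fact 1(2) now shows that $f_r$ has excess risk at most $\alpha/2$, except with probability $\beta/4$. In the realizable case, Fact 1(1) gives $L_\nu(f_r)\le\alpha/3$ and requires only $n\ge C\Lambda/\alpha$.

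Finally, the output agrees with $f_r$ on the public sample. The disagreement sets of pairs in $\mathcal F$ form a family of VC dimension $O(d)$. By Fact 1(1), except with probability $\beta/4$, the two hypotheses disagree on a set of $\mu$-mass at most $\alpha\sigma/3$. By smoothness, this set has $\nu$-mass at most $\alpha/3$. ∎

## C Proof of the Lower Bound

In Sections C.1–C.3 we assume that a learner contradicting Proposition 2 exists. We may assume that it makes exactly $q$ calls whatever the answers are. We treat its public sample as part of its random coins. We take $C_0$ large, so that $3q^2\le\ell$ and $\ell$ exceeds any required absolute constant.

### C.1 The Construction

Set
$$T=\ell^3,\qquad R=n^2\ell^{12},\qquad J=\lceil e^{2\ell}\rceil,\qquad|\mathcal X|=n+\ell^4R^qJ=e^{O(\ell)}.$$
Let $\mathcal K$ be the set of sign vectors on $\mathcal X$ within Hamming distance $T$ of $\mathbf 1$ or $-\mathbf 1$. Then $|\mathcal K|=e^{O(\ell^4)}$. Draw the following objects uniformly at random.

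1. A labeling $f^\star\in\{\pm1\}^{\mathcal X}$ and distinct points $x_1,\dots,x_n$. Let $D=((x_i,f^\star(x_i)))_{i\le n}$ and $U_0=\mathcal X\setminus\{x_1,\dots,x_n\}$.
2. Nested sets $U_0\supset U_1\supset\dots\supset U_q\supset P\supset S$, with $|U_s|=|U_{s-1}|/R$ for $s<q$ and
$$|U_q|=|U_{q-1}|/\ell^4=RJ,\qquad|P|=J,\qquad|S|=8\ell.$$
Write $\mathcal X_s=U_s\cup\{x_1,\dots,x_n\}$, and call $G_s=U_{s-1}\setminus U_s$ the $s$-th *ring*. The set $S$ is the signature.
3. For each $s\le q$, lists $\mathcal C_s$ and $\mathcal H_s$ of independent sign vectors on $G_s$, of lengths $\lceil e^{\ell^{3/2}}\rceil$ and $\lceil e^{\ell^5}\rceil$ respectively.

Equivalently, one can first draw the chain $(\mathcal X_s)$, and then place the $x_i$, $P$ and $S$ uniformly inside $\mathcal X_q$.

A *plan* is a tuple $E=(E_1,\dots,E_{q+1})$ of subsets of $[n]$, each of size at most $2q$. There are at most $(n+1)^{3q^2}$ plans. Write $x_A=\{x_i:i\in A\}$ and $I=\bigcup_sE_s$. The anchors are the points of $x_I$, and there are at most $3q^2$ of them. Let $W=P\cup x_I$. Let $y$ be the restriction of $f^\star$ to $\mathcal X_q$, flipped on $S\cup x_{E_{q+1}}$.

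The class $\mathcal F_E$ is given by a list of entries. For $1\le s\le q$, the entries of *level* $s$ are all combinations of the following patterns, restricted to the indicated sets. Here $f^\star\mathcal K$ denotes the set of pointwise products.

| Entry | On $G_j$, $j<s$ | On $G_s$ | On $\mathcal X_s$ |
|---|---|---|---|
| Candidate | $\mathcal C_j$ | $\mathcal C_s$ | $f^\star$ flipped on $x_{E_s}$ |
| Plain decoy | $\mathcal C_j$ | $\mathcal H_s\cup\mathcal K$ | $\mathcal K$ |
| Tilted decoy | $\mathcal C_j$ | $f^\star\mathcal K$ | $\mathcal K$ |

The entries of level $q+1$ are the shadows. A shadow uses a pattern from $\mathcal C_j$ on every ring $G_j$. On $\mathcal X_q$ it equals $y$ flipped on any set of at most $9\ell$ points of $P\setminus S$.

There are $e^{O(\ell^5)}$ entries, so $\mathcal F_E$ has VC dimension at most $\ell^6$. The oracle $\mathsf{ERM}_E$ breaks ties in this order: plain decoys by increasing level, then shadows, then all other entries. Within each group it uses the lexicographic order of truth tables.

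Let $\nu_E$ be uniform on $\mathcal X_q\setminus W$ and labeled by $f^\star$. Every candidate realizes it. Its smoothness parameter is
$$\frac{|\mathcal X_q\setminus W|}{|\mathcal X|}\ge\frac1{4\ell^4R^{q-1}}\ge(n\ell^9)^{-2(q-1)}.$$

Let $\mathrm{dis}(h,B)$ be the fraction of $B$ on which $h\ne y$. The event that will contradict privacy is
$$\mathcal B_E=\big\{h:\ L_{\nu_E}(h)>1/4\ \text{ or }\ \mathrm{dis}(h,S)-\mathrm{dis}(h,W)\ge1/4\big\}.$$

### C.2 The Run without Anchors

Form $D_E$ from $D$ by replacing the anchors with distinct uniform points of $U_q\setminus P$, labeled by $f^\star$.

**Lemma 2.** *For every fixed plan $E$, the learner run on $D_E$ with $\mathsf{ERM}_E$ outputs a member of $\mathcal B_E$ with probability at most $5q^2e^{-\ell}$.*

*Proof.* Condition on the objects that define $\mathsf{ERM}_E$ and $\nu_E$. Then $D_E$ is an i.i.d. sample from $\nu_E$ conditioned on having distinct points, an event of probability at least $1/2$. So the output has error above $1/4$ with probability at most $2e^{-\ell}$.

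Open halfspaces in $\mathbb R^{G_j}$ have VC dimension at most $|\mathcal X|+1=e^{O(\ell)}$. By Fact 1(1), except with probability $2qe^{-\ell}$, the following holds for all $j$:

- $\mathcal C_j$ meets every open halfspace containing at least an $e^{-\ell}$ fraction of $\{\pm1\}^{G_j}$.
- $\mathcal H_j$ meets every open halfspace containing at least an $e^{-\ell}/|\mathcal K|$ fraction.

Condition on such lists, on the learner's coins, and on $(\mathcal X_s)_s$, $W$, $y$ and $D_E$. The values of $f^\star$ on the rings remain uniform. So does the placement of $S$ and $x_I$ inside $W$, because $y$ is uniform whatever that placement is.

Consider a surrogate oracle with the same tie-breaking rule. Its list consists of the plain decoys and of *enlarged shadows*, which may flip $y$ on any set of at most $9\ell$ points of $W$. The learner's run with this oracle is determined by the conditioning.

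Except with probability $2q^2e^{-\ell}$, every query $w$ of this run and every $j$ satisfy
$$\langle w,f^\star\rangle_{G_j}\le\max_{\phi\in\mathcal C_j}\langle w,\phi\rangle_{G_j},\qquad\max_{\phi\in f^\star\mathcal K}\langle w,\phi\rangle_{G_j}\le\max_{\phi\in\mathcal H_j}\langle w,\phi\rangle_{G_j}.\tag{3}$$
Indeed, the vectors that strictly beat a list form an open halfspace that the list misses, and each member of $f^\star\mathcal K$ is uniform on $G_j$. Also, except with probability $q(9\ell)^2/J\le qe^{-\ell}$, no returned enlarged shadow flips a point of $S\cup x_I$. Every surrogate answer then belongs to the true list.

By (3), each tilted decoy scores no more than some plain decoy. Each candidate scores no more than some enlarged shadow, since on $\mathcal X_q$ it differs from $y$ only within $S\cup x_I$. The true plain decoys and shadows lie in the surrogate list and have priority in ties. Hence $\mathsf{ERM}_E$ gives the same answers as the surrogate.

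The surrogate output $h$ is fixed by the conditioning, while $S$ is a uniform $8\ell$-subset of $W$. By Hoeffding's inequality, $\mathrm{dis}(h,S)-\mathrm{dis}(h,W)\ge1/4$ has probability at most $e^{-\ell}$. The probabilities above sum to $(2q^2+3q+3)e^{-\ell}\le5q^2e^{-\ell}$. ∎

### C.3 The Run with Anchors

We define an *ideal run* on $D$, which builds a plan as it proceeds. On the $s$-th query $w$, let $\lambda_i=w(x_i)f^\star(x_i)$ and $\lambda(A)=\sum_{i\in A}\lambda_i$. Let $A_s=\{a_1,\dots,a_{s-1}\}$, and do the following.

1. Choose $E_s$ to minimize $\lambda(E_s)$ subject to $A_s\subseteq E_s\subseteq[n]$ and $|E_s|\le2q+1-s$.
2. Choose $a_s\in[n]\setminus A_s$ to maximize $\lambda_{a_s}$.
3. Answer using only the entries of level at most $s$, with the same tie-breaking rule.

At the end, set $E_{q+1}=A_{q+1}$.

Let $\mathcal G_s$ be the information in the coins, $f^\star$, the points $x_i$, and $(U_j,\mathcal C_j,\mathcal H_j)_{j\le s}$. The $s$-th query is determined by $\mathcal G_{s-1}$, and its answer by $\mathcal G_s$.

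**Lemma 3.** *Let $\lambda_*$ be the $2q$-th largest value of $|\lambda_i|$ in query $s$. Then $\lambda(E_j)\ge\lambda(E_s)+\lambda_*$ for all $j>s$.*

*Proof.* We have $A_{s+1}\subseteq E_j$ and $|E_j|\le2q-s$. So there is $b\notin E_j$ with $|\lambda_b|\ge\lambda_*$. If $\lambda_b<0$, compare $E_s$ with the feasible set $E_j\cup\{b\}$. Otherwise $\lambda_{a_s}\ge\lambda_b\ge\lambda_*$, and we compare it with the feasible set $E_j\setminus\{a_s\}$. ∎

**Lemma 4.** *Let $\|u\|_\infty\le\theta$, let $b$ be a positive integer, and let $\phi$ be a uniform sign vector. With probability at least $(3/32)^b$,*
$$\langle u,\phi\rangle\ge\tfrac12\big(\sqrt b\,\|u\|_2-b\theta\big).$$

*Proof.* Distribute the coordinates among $b$ groups, always adding to the group of least squared norm. Each group ends with squared norm at least $\|u\|_2^2/b-\theta^2$, and hence with norm at least $\|u\|_2/\sqrt b-\theta$.

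A Rademacher sum $Z$ satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality and symmetry, each group's sum is at least half its norm with probability at least $3/32$. The groups are independent. ∎

The next lemma shows that one call advances by at most one level.

**Lemma 5.** *For each $s\le q$, with probability $1-O(1/\ell)$, the $s$-th answer of the ideal run equals the answer of $\mathsf{ERM}_E$ to the same query, where $E$ is the final plan.*

*Proof.* Condition on $\mathcal G_{s-1}$, which fixes the query $w$. Let $\mathsf{Top}$ consist of the $T$ points of $U_{s-1}$ with the largest $|w|$. Let $\tau$ and $\theta$ be the sum and the minimum of $|w|$ on $\mathsf{Top}$. Let $u$ equal $w$ on $U_{s-1}\setminus\mathsf{Top}$ and zero elsewhere. Put
$$\Sigma=\|u\|_2,\qquad\Theta=\max\{|\langle u,\mathbf 1\rangle|,|\langle u,f^\star\rangle|\},\qquad Q=\Sigma+\Theta.$$

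**Step 1: a good event.** Each of $U_s,G_{s+1},\dots,G_q,P$ is a uniform subset of $U_{s-1}$ of its prescribed size. Its relative density $p$ is at most $\ell^{-4}$ for $U_s$, and at most $1/R$ for the others. With probability $1-O(1/\ell)$, all of the following hold, where $\operatorname{sign}0=1$.

(a) $\mathsf{Top}\subseteq G_s$.

(b) Each set $B$ just listed satisfies $\|u\|_B\le\ell\sqrt p\,\Sigma$, and $|\langle u,z\rangle_B|\le\ell\sqrt p\,Q$ for $z\in\{\mathbf 1,f^\star\}$.

(c) Every $\phi\in\mathcal C_s$ disagrees with $\operatorname{sign}w$ on at least $T/4$ points of $\mathsf{Top}$, and satisfies $\langle u,\phi\rangle_{G_s}\le\ell\Sigma$.

(d) For $j>s$, every $\phi\in\mathcal C_j\cup\mathcal H_j$ satisfies $|\langle u,\phi\rangle_{G_j}|\le\ell^3\|u\|_{G_j}$.

(e) Some $\phi\in\mathcal H_s$ agrees with $\operatorname{sign}w$ on $\mathsf{Top}$ and satisfies $\langle u,\phi\rangle_{G_s}\ge6\ell\|u\|_{G_s}-T\theta$.

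Item (a) fails with probability at most $T/\ell^4=1/\ell$. For (b), we have $\mathbb E\|u\|_B^2=p\Sigma^2$, and $\langle u,z\rangle_B$ has mean $p\langle u,z\rangle$ and variance at most $p\Sigma^2$. By the inequalities of Markov and Chebyshev, (b) fails with probability at most $3(q+1)/\ell^2$.

Now condition on rings satisfying (a). Items (c) and (d) follow from union bounds over the lists, using the Hoeffding tails $e^{-T/8}$, $e^{-\ell^2/2}$ and $2e^{-\ell^6/2}$. For (e), apply Lemma 4 with $b=144\ell^2$. Each member of $\mathcal H_s$ succeeds independently with probability at least $2^{-T}(3/32)^b\ge e^{-\ell^3}$, and there are at least $e^{\ell^5}$ members.

Assume (a)–(e) from now on. In particular, $w=u$ on $U_s$.

**Step 2: decoys win on ring $s$.** By (c), every pattern in $\mathcal C_s$ scores at most
$$\tau-T\theta/2+\ell\Sigma$$
on $G_s$. Take $z\in\{\pm\mathbf 1,\pm f^\star\}$ with $\langle u,z\rangle=\Theta$, and change it to $\operatorname{sign}w$ on $\mathsf{Top}$. This pattern lies in $\mathcal K\cup f^\star\mathcal K$, and by (b) it scores at least $\tau+\Theta-Q/\ell$.

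Item (b) also gives $\|u\|_{G_s}\ge\Sigma/2$, so the pattern in (e) scores at least $\tau+3\ell\Sigma-T\theta$. The better of these two patterns scores at least their average. Hence some decoy pattern $\phi^\circ$ satisfies
$$\langle w,\phi^\circ\rangle_{G_s}-\max_{\phi\in\mathcal C_s}\langle w,\phi\rangle_{G_s}\ \ge\ \frac\Theta2+\frac{\ell\Sigma}2-\frac Q{2\ell}\ \ge\ \frac Q4.\tag{4}$$
If $Q=0$, we can and do take $\phi^\circ\in\mathcal K$.

**Step 3: deeper regions contribute little.** On a ring $G_j$ with $j>s$, every entry has a pattern $\phi$ from $\mathcal C_j\cup\mathcal H_j\cup\mathcal K\cup f^\star\mathcal K$. Changing $T$ signs changes its score by at most $2\sqrt T\|u\|_{G_j}$. So (b) and (d) give
$$|\langle w,\phi\rangle_{G_j}|\le\ell^4Q/\sqrt R=Q/(n\ell^2).$$
On $U_q$, candidates equal $f^\star$. A shadow differs from $f^\star$ there on at most $17\ell$ points of $P$, which changes its score by at most $2\sqrt{17\ell}\,\|u\|_P\le Q/(n\ell^2)$.

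Consequently, if two entries $g,g'$ agree on $U_q$, or if one is a candidate and the other a shadow, then
$$|\langle w,g-g'\rangle_{U_s}|\le\frac{(2q+1)Q}{n\ell^2}\le\frac Q{n\ell}.\tag{5}$$

**Step 4: no deeper entry is returned.** Let $g$ be an entry of level greater than $s$. We show that either some entry scores strictly more than $g$, or some plain decoy of level $s$ scores at least as much.

First suppose that $g$ is a decoy. Take the level-$s$ decoy that agrees with $g$ on the earlier rings, uses $\phi^\circ$ on $G_s$, and uses on $\mathcal X_s$ the member of $\mathcal K$ that defines the innermost part of $g$. The two entries agree on $\mathcal X_q$. By (4) and (5), the new decoy beats $g$ by at least $Q/4-Q/(n\ell)$. This is positive unless $Q=0$, in which case the new decoy is plain.

Now suppose that $g$ is a candidate or a shadow. Let $g'$ be the level-$s$ candidate that agrees with $g$ on $G_1,\dots,G_s$. Lemma 3 and (5) give
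$$\langle w,g'-g\rangle\ge2\lambda_*-Q/(n\ell).\tag{6}$$

Let $g''$ be the level-$s$ decoy that agrees with $g$ on the earlier rings and uses $\phi^\circ$ on $G_s$. On $\mathcal X_s$, let it equal $\operatorname{sign}w$ at the $2q$ private points of largest $|w|$, and $1$ elsewhere. It loses at most $2n\lambda_*$ to $g$ on the private points. By (b) and (5), it loses at most $2Q/\ell+Q/(n\ell)$ on $U_s$. Together with (4), this gives
$$\langle w,g''-g\rangle\ge Q/8-2n\lambda_*.\tag{7}$$

If neither right side in (6) and (7) is positive, then $Q\le16n\lambda_*\le8Q/\ell$. This forces $Q=\lambda_*=0$, so $g''$ is plain and scores at least as much as $g$.

Plain decoys of level $s$ precede all deeper entries in ties. Deleting the deeper entries therefore does not change the oracle's answer. ∎

**Lemma 6.** *With probability at least $1/2$, there is a plan $E$ for which the learner run on $D$ with $\mathsf{ERM}_E$ outputs a member of $\mathcal B_E$.*

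*Proof.* Let $E$ and $h$ be the plan and output of the ideal run. By Lemma 5 and induction on the queries, the true run with $\mathsf{ERM}_E$ coincides with the ideal run except with probability $O(q/\ell)=O(\ell^{-1/2})$.

The output $h$ is determined by $\mathcal G_q$. Given $\mathcal G_q$, each of $P$ and $S$ is a uniform subset of $U_q$. Let $\gamma$ be the fraction of $U_q$ on which $h\ne f^\star$. Except with probability $e^{-\Omega(\ell)}$, the corresponding fractions of $P$ and $S$ are at most $\gamma+0.04$.

If $L_{\nu_E}(h)>1/4$, then $h\in\mathcal B_E$. Otherwise $\gamma RJ\le(RJ+n)/4+J$, so $\gamma\le0.26$. Since $y=-f^\star$ on $S$, we get $\mathrm{dis}(h,S)\ge0.7$. Since $y=f^\star$ on $P\setminus S$, we get $\mathrm{dis}(h,W)\le0.3+9\ell/J\le0.4$. Again $h\in\mathcal B_E$. ∎

### C.4 Concluding the Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* Fix a plan $E$ and all randomness except the learner's coins. The data sets $D$ and $D_E$ differ in at most $3q^2$ entries. With the oracle $\mathsf{ERM}_E$, group privacy gives
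$$\mathbb P(\mathcal A(D)\in\mathcal B_E)\le e^{3q^2}\big(\mathbb P(\mathcal A(D_E)\in\mathcal B_E)+3q^2e^{-\ell}\big).$$
Average over the construction, sum over plans, and apply Lemmas 2 and 6:
$$\tfrac12\le\big(e(n+1)\big)^{3q^2}\cdot8q^2e^{-\ell}.$$
This is false for large $C_0$, because $\ell\ge C_0q^2\log n$. ∎

*Proof of Theorem 3.* Let $\zeta=\log\rho>2$ and $\kappa=\rho^{1/(2(q-1))}$.

First suppose that $\kappa\le\zeta^C/4$. Take $\mu$ uniform on two points, and take two targets that differ only at a point of private mass $2\alpha$. A sample of size at most $1/(4\alpha)$ misses that point with probability at least $1/2$. The learner then fails with probability at least $1/4$ on one of the targets. Hence $n>1/(4\alpha)\ge\kappa/(\alpha\zeta^C)$.

Now suppose that $\kappa>\zeta^C/4$, which implies $q\le\zeta$. Let $n_0=\lceil\kappa/\zeta^{C/2}\rceil$, and let $\ell$ be the parameter of Proposition 2 for sample size $n_0$. Since $n_0\le\kappa$, we have $\ell\le2C_0q\zeta\le2C_0\zeta^2$. For $C$ large,
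$$n_0\ge\max\{2q,\,2\ell+2\},\qquad d\ge\ell^6,\qquad\beta,\delta\le e^{-\ell}/2,\qquad3n_0\ell^9\le\kappa.$$
The last inequality gives $\sigma_0:=(n_0\ell^9)^{-2(q-1)}\ge8\alpha\sigma$.

Add a point $x_0$ to the domain of Proposition 2, and let every hypothesis label it $1$. Let the public distribution put mass $1/2$ on $x_0$ and spread the rest uniformly. Given a realizable $\sigma_0$-smooth $\nu$ on the original domain, let $\nu'$ draw from $\nu$ with probability $4\alpha$ and equal $(x_0,1)$ otherwise. Then $\nu'$ is realizable and $\sigma$-smooth. Error at most $\alpha$ on $\nu'$ implies error at most $1/4$ on $\nu$.

Assume that a learner for the enlarged domain uses $n<\kappa/(\alpha\zeta^C)$ examples. We simulate it using $n_0$ examples from $\nu$. Independently for each of its $n$ positions, insert the next unused example with probability $4\alpha$, and insert $(x_0,1)$ otherwise. If the examples run out, insert $(x_0,1)$. Each oracle query is answered by one call on the original domain, ignoring the weight at $x_0$.

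Each example is used at most once, so privacy is preserved. The expected number of examples requested is $4\alpha n\le n_0/6$. By a Chernoff bound, they run out with probability at most $2^{-n_0}\le e^{-\ell}/2$. The simulation is therefore a $(1,e^{-\ell})$-private, $(1/4,e^{-\ell})$-accurate $q$-call learner with $n_0$ examples, contradicting Proposition 2. ∎
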